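# A phase transition of three-operator splitting for low rank matrix recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-constrained least squares is a basic model for matrix completion. Bian and Zhang added a ridge term of weight about $10^{-6}$ to this model and applied the Davis–Yin splitting (DYS) with a very large step size. They needed several times fewer iterations than with the Douglas–Rachford splitting (DRS). In this paper, we ask why so small a term matters and whether it always helps. We show that the product $c$ of the step size and the weight damps the iteration, while the curvature of the rank constraint works against this damping. For random sampling at rate $p$ and small weights, we determine the local rate and find sharp thresholds in terms of one computable number $\Delta_0$. DYS is locally faster than DRS if $\Delta_0<1$, where the model has no duality gap, and slower beyond this threshold. Beyond $\Delta_0=1+p(1-c)/c$ it fails to converge from almost every initial point, although the global minimizer remains a fixed point up to $\Delta_0=1/c$. For an incoherent $n\times n$ matrix $M$ of rank $r$ with equal row and column norms, and for $p\to0$, the first two transitions occur at $4n\|M\|_F^2/\sigma_r(M)^2$ samples.

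## 1. Introduction

Recovering a low rank matrix from some of its entries is a recurring task in machine learning and signal processing. Let $M\in\mathbb R^{n\times n}$, let $\Omega$ be the set of observed positions, and let $P$ set all other entries to zero. In [15], Jain, Meka and Dhillon minimized the residual under a rank constraint by projected gradient steps. In [6], Bian and Zhang added a ridge term and considered

$$\min_X\ f(X):=\frac12\|P(X-M)\|_F^2+\frac\lambda2\|X\|_F^2\quad\text{s.t.}\quad \operatorname{rank}X\le r. \tag{1.1}$$

They solved (1.1) by the splitting of Davis and Yin [8]. This gives Algorithm 1.1, in which $P_r$ is the projection onto the matrices of rank at most $r$. For $\lambda=0$ the algorithm is DRS.

> **Algorithm 1.1** (DYS for model (1.1)).
>
> **Step 0.** Fix $\gamma>0$ and $X^0\in\mathbb R^{n\times n}$.
>
> **Step 1.** For $t=0,1,\dots$, compute
> $$\begin{aligned}U^{t+1}&=X^t-\tfrac{\gamma}{1+\gamma}P(X^t-M),\\ V^{t+1}&\in P_r\big((2-\gamma\lambda)U^{t+1}-X^t\big),\\ X^{t+1}&=X^t+V^{t+1}-U^{t+1}.\end{aligned}$$

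With the constants used there, the theory in [6] covers $\gamma<0.15$. The synthetic experiments, however, start from $\gamma=1.5\times10^5$ and use $\lambda=1.5\times10^{-6}$. This weight hardly changes the model, and yet DYS takes four to ten times fewer iterations than DRS. This raises the following question.

*Why does a negligible ridge term accelerate the splitting, and does it always do so?*

Several lines of work are related to it. In [20], Li and Pong proved convergence of nonconvex DRS for small steps. In [21], Liu and Yin studied the avoidance of strict saddle points by DYS, and in [2], Atenas and Solodov recently treated nonconvex splitting without smoothness. As for exact rates, Bauschke et al. showed in [4] that the rate of DRS for two subspaces is the cosine of their Friedrichs angle. In [1], Aragón Artacho and Campoy showed that shortened reflections improve this rate, and a similar gain was observed for matrix completion in [5]. Local rates are also known for projection methods on manifolds [11], for convex three-operator splitting [22] and for hard thresholding [25]. In these rate results, either the problem is convex or the multiplier vanishes at the solution.

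The closest work is that of Grussler and Giselsson [14], who put the ridge term inside the rank-constrained proximal step of DRS. They proved local convergence under a strict form of the absence of a duality gap. They also characterized the fixed points and explained the failure of large steps by their absence. This leaves open what happens when there is a duality gap and a fixed point still exists. In [3], Balcan, Liang, Woodruff and Zhang gave a sample size that suffices for the gap to vanish in matrix completion.

We study Algorithm 1.1 with a constant step size and write $c=\gamma\lambda$. Our contributions are the following.

1. For arbitrary data, we identify the exact local rate of DYS at a nondegenerate stationary point. We show that such a point attracts only a null set of initial points when its multiplier is too large, even if it is the unique global minimizer.

2. For random sampling and small $\lambda$, we locate the transitions between acceleration, deceleration, divergence from almost every initial point, and absence of fixed points. The first transition coincides with the appearance of a duality gap. The second comes strictly before the fixed point disappears.

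3. We express these thresholds through the sample size, with a sharp constant for matrices with equal row and column norms. We also give a lower bound on the error that holds from every initial point and does not vanish as $\lambda\to0$ with $c$ fixed.

Section 2 collects the notation. Section 3 contains the deterministic analysis, and Section 4 treats random sampling and the experiments of [6]. Section 5 concludes. The proofs are in the appendices.

## 2. Notation and preliminaries

Throughout, $1\le r<n$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $\|\cdot\|_{2,\infty}$ for the largest Euclidean norm of a row. The $i$th row of $X$ is $X_i$, and $\circ$ is the entrywise product. The range of $P$ is $\mathbb R^\Omega$, and $P^\perp=I-P$. The constant $C$ may change from line to line.

The matrices of rank exactly $r$ form a connected analytic manifold $\mathcal M$. If $V\in\mathcal M$ has the compact singular value decomposition $L\Sigma R^\top$, the projection onto its tangent space $T=T_V$ is

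$$P_TX=LL^\top X+XRR^\top-LL^\top XRR^\top.$$

We denote by $\Pi_V$ the self-adjoint operator $P_TP|_T$ on $T$.

**Definition 2.1** (stationary point and duality ratio). For $\lambda>0$, put
$$N(V)=-\lambda^{-1}\nabla f(V)=\lambda^{-1}P(M-V)-V.$$
A matrix $V\in\mathcal M$ is *stationary* if $N(V)\in T_V^\perp$. Its *duality ratio* is $\Delta(V)=\|N(V)\|/\sigma_r(V)$.

The name refers to the Lagrangian

$$\mathcal L(X,W)=\frac\lambda2\|X\|_F^2+\lambda\langle W,M-X\rangle-\frac{\lambda^2}2\|W\|_F^2,\qquad W\in\mathbb R^\Omega,$$

for which $f(X)=\max_W\mathcal L(X,W)$. Put $d(W)=\min_{\operatorname{rank}X\le r}\mathcal L(X,W)$, and let $f^*$ be the optimal value of (1.1). The *duality gap* is $f^*-\max d\ge0$.

**Definition 2.2** (incoherence). A matrix $L\Sigma R^\top\in\mathcal M$ is *$\mu$-incoherent* if $\|L\|_{2,\infty}$ and $\|R\|_{2,\infty}$ are at most $\sqrt{\mu r/n}$.

We will need the derivative of the truncated singular value decomposition.

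**Lemma 2.3** (see [12]). *Let $V\in\mathcal M$ and $B\in T_V^\perp$ with $\|B\|<\sigma_r(V)$. Then $P_r(V+B)=V$, and $P_r$ is single-valued and smooth near $V+B$. Its derivative at $V+B$ is $(I-K)^{-1}P_T$, where*
$$Kv=Bv^\top(V^\dagger)^\top+(V^\dagger)^\top v^\top B,\qquad v\in T.$$
*The operator $K$ is self-adjoint, with extreme eigenvalues $\pm\|B\|/\sigma_r(V)$.*

## 3. Convergence analysis

In this section $M$ is arbitrary. Put

$$c=\gamma\lambda,\qquad b=1-c,\qquad a=\frac{\gamma}{1+\gamma},\qquad g=a-b+ab=\frac{\gamma-b}{1+\gamma}.$$

Let $Y^t=P(X^t-M)$ and $V^0=X^0$. Since $X^{t+1}=V^{t+1}+aY^t$, Algorithm 1.1 becomes

$$S^t=b(P^\perp V^t+PM)-gY^t,\qquad V^{t+1}\in P_r(S^t),\qquad Y^{t+1}=aY^t+P(V^{t+1}-M). \tag{3.1}$$

For $\lambda>0$, we call $V$ a *fixed point* if $V\in P_r(V+cN(V))$. The two equivalences in the next lemma are the counterparts for DYS of [14, Theorem 2].

**Lemma 3.1.** *Let $0<c\le1$.*

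*(i) If $V^t\to V$, then $V$ is a fixed point. A matrix $V\in\mathcal M$ is a fixed point if and only if it is stationary and $c\Delta(V)\le1$.*

*(ii) A stationary point $V$ has $\Delta(V)\le1$ if and only if it is a global minimizer and the duality gap is zero.*

*(iii) Every stationary point satisfies $f(V)\le\max\{1,\Delta(V)\}^2f^*$. Every fixed point satisfies $f(V)\le c^{-2}f^*$.*

To decide which fixed points attract the iterates, we work under the following conditions.

**Assumption 3.2.**

- (a1) $\gamma\ge2$ and $0\le c\le1/2$.
- (a2) $V^*$ is a stationary point, and $\Delta=\Delta(V^*)$ satisfies $c\Delta<1$. The eigenvalues of $\Pi=\Pi_{V^*}$ lie in $[p_-,p_+]\subset(0,1/2]$.
- (a3) $\Omega$ contains a perfect matching, that is, $n$ positions in distinct rows and columns.

**Remark 3.3.** Condition (a1) gives $2/3\le a<1$ and $0<g\le a$. It includes the initial parameters of the synthetic experiments in [6], for which $c=0.225$. To cover DRS, we allow $\lambda=0$ when $V^*\in\mathcal M$ satisfies $PV^*=PM$, and then set $N(V^*)=0$ and $\Delta=0$.

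Let $T=T_{V^*}$, and let $K$ be the operator of Lemma 2.3 for $B=cN(V^*)$. Its extreme eigenvalues are $\pm c\Delta$. Define the operator $J$ on $T\times T$ by

$$J(v,y)=(v^+,\ ay+v^+),\qquad (I-K)v^+=b(I-\Pi)v-g\Pi y, \tag{3.2}$$

and let $\rho$ be its spectral radius. The full linearization of (3.1) may also have the eigenvalue $a$, which is close to $1$ for large steps. The following theorem shows that this eigenvalue does not affect the rate of $V^t$.

**Theorem 3.4** (Exact local rate). *Let Assumption 3.2 hold.*

*(i) If $\rho<1$, then $V^t\to V^*$ for every $X^0$ near $V^*+\gamma P(V^*-M)$.*

*(ii) If $V^t\to V^*$, then $\limsup_t\|V^t-V^*\|_F^{1/t}\le\rho$, with equality for all such $X^0$ outside a null set.*

*(iii) If $\rho>1$, the set of $X^0$ for which $V^t\to V^*$ is a null set.*

Next we estimate $\rho$. For $|k|<1$ and $0\le s\le1/2$, let $\mathcal R(k,s)$ be the largest modulus of a root of

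$$q_{k,s}(z)=(1-k)z(z-a)-b(1-s)(z-a)+gsz. \tag{3.3}$$

**Theorem 3.5** (Stability and instability). *Under Assumption 3.2,*
$$\rho\le\max\{\mathcal R(k,s):\ |k|\le c\Delta,\ p_-\le s\le p_+\}. \tag{3.4}$$
*Moreover, $\rho<1$ if $c\Delta<c+bp_-$, and $\rho>1$ if $c\Delta\ge c+2\sqrt{p_+}$.*

Suppose that $c>0$ and that $V^*$ attracts a set of positive measure. Then Theorem 3.5 and Lemma 3.1 give $f(V^*)\le(1+2\sqrt{p_+}/c)^2f^*$. For small $p_+$, such a point is therefore nearly a global minimizer.

The operators $K$ and $\Pi$ need not commute, so (3.4) need not be an equality. It is nearly sharp when $\Pi$ is close to a multiple of the identity.

**Theorem 3.6** (Lower bound on the rate). *Let Assumption 3.2 hold with $p_\pm=(1\pm\epsilon)p$ and $\epsilon\le1/2$. There is an absolute constant $C$ with the following property. For each $k_0\in\{c\Delta,-c\Delta\}$, there are $k\in[-c\Delta,c\Delta]$ and $s\in[p_-,p_+]$ such that*
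$$|k-k_0|\le C\epsilon\log n\qquad\text{and}\qquad\rho\ge\mathcal R(k,s).$$
*In particular,*
$$\rho^2\ge\frac{ab(1-p_+)}{1-c\Delta+C\epsilon\log n}. \tag{3.5}$$

Finally, we bound the error from below without any assumption on $\Omega$ or $X^0$.

**Theorem 3.7** (Error floor). *Let $0\le c\le1$, $\|M\|_F=1$ and $\hat p=\|PM\|_F^2$. For every $t\ge1$, the number $e=\max\{\|V^t-M\|_F,\|V^{t+1}-M\|_F\}$ satisfies*
$$c(1-\hat p)\le\sqrt n\,\big(\sigma_r(M)+e\big)\big(\sqrt{\hat p}+e\big)+2e.$$

Lemma 3.1 and Theorem 3.4 are proved in Appendix A, and Theorems 3.5–3.7 in Appendix B.

## 4. Low rank matrix recovery from random samples

### 4.1. The phase transition

We now let $n\to\infty$. The rank, the coherence, the sampling rate and the condition number may all depend on $n$.

**Assumption 4.1.** The matrix $M$ has rank $r$ and is $\mu$-incoherent. Each position belongs to $\Omega$ independently with probability $p\le1/3$, and $np/((\mu r)^4\log^3n)\to\infty$.

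With probability tending to one, $\Pi_M$ is invertible. Then $W_0=P\Pi_M^{-1}M$ is the matrix of least Frobenius norm in $\mathbb R^\Omega$ whose projection onto $T_M$ is $M$. We set

$$\Delta_0=\frac{\|W_0-M\|}{\sigma_r(M)},\qquad \Delta_c=1+\frac{p(1-c)}{c}.$$

Note that $1<\Delta_c<1/c$ for $0<c<1$. Let $\mathcal R_\infty$ be the function $\mathcal R$ with $a=g=1$, which corresponds to $\gamma\to\infty$.

**Theorem 4.2** (Phase transition). *Let Assumption 4.1 hold, and fix $c\in(0,1/2]$ and $\delta>0$. With probability tending to one, there is $\lambda_0=\lambda_0(M,\Omega,c,\delta)>0$ such that the following holds for $0<\lambda<\lambda_0$ and $\gamma=c/\lambda$.*

*Model (1.1) has a unique global minimizer $V_\lambda$, and $V_\lambda\to M$ as $\lambda\to0$. The duality gap is zero if $\Delta_0<1$ and positive if $\Delta_0>1$. Let $\rho_{\rm DYS}$ be the rate $\rho$ at $V_\lambda$, and let $\rho_{\rm DRS}$ be the rate of DRS at $M$ with the same step size.*

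*(i) If $\Delta_0<1$, then $\rho_{\rm DYS}<\rho_{\rm DRS}<1$.*

*(ii) If $1+\delta\le\Delta_0\le\Delta_c-\delta$, then $\rho_{\rm DRS}<\rho_{\rm DYS}<1$.*

*(iii) If $\Delta_c+\delta\le\Delta_0<1/c$, then $V_\lambda$ is a fixed point, but $\{V^t\}$ does not converge for almost every $X^0$.*

*(iv) If $\Delta_0>1/c$, there is no fixed point, and $\{V^t\}$ does not converge for any $X^0$.*

*In all cases $\rho_{\rm DRS}<1$ and $|\rho_{\rm DRS}-\sqrt{1-p}|\le\delta$. If $\Delta_0\le1/c-\delta$, then*
$$\big|\rho_{\rm DYS}-\max\{\mathcal R_\infty(c\Delta_0,p),\ \mathcal R_\infty(-c\Delta_0,p)\}\big|\le\delta. \tag{4.1}$$

When both polynomials in (4.1) have nonreal roots, the maximum equals

$$\sqrt{1-p}\,\cdot\sqrt{\frac{1-c}{1-c\Delta_0}}. \tag{4.2}$$

This formula shows the two effects of the ridge term. The numerator $1-c$ is a damping factor. Indeed, for $a=g=1$ and $k=0$, polynomial (3.3) is $z^2-(1-s)((1+b)z-b)$, the characteristic polynomial of Nesterov's method with unit step and momentum $b=1-c$ on $sx^2/2$. Thus DRS corresponds to momentum one. The denominator appears because the ridge term makes the multiplier nonzero, so that the curvature of $\mathcal M$ enters the linearization.

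It remains to compute $\Delta_0$. Let $m=\max\{\|M\|_{2,\infty},\|M^\top\|_{2,\infty}\}$.

**Theorem 4.3** (Value of the duality ratio). *Under Assumption 4.1, with probability tending to one,*
$$1-o(1)\ \le\ \Delta_0\,\frac{\sigma_r(M)}{m}\sqrt{\frac p{1-p}}\ \le\ 2+o(1).$$
*If moreover $\|M\|_F^2/(nm^2)\to1$, as when all rows and columns have equal norms, then*
$$\Delta_0=(2+o(1))\,\frac{\|M\|_F}{\sigma_r(M)}\sqrt{\frac{1-p}{np}}.$$

In the latter case, if $p\to0$, the thresholds $1$ and $\Delta_c$ merge at the sample size

$$n^2p=4n\,\|M\|_F^2/\sigma_r(M)^2.$$

So DYS with fixed $c$ needs a sample size quadratic in the condition number. This is a limitation of the algorithm. Under Assumption 4.1, nuclear norm minimization recovers $M$ for every condition number [9], and the nonconvex method of [7] needs only a logarithmic dependence on it.

The same polynomial governs the first iterations from zero.

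**Proposition 4.4.** *Let $M\in\mathcal M$, $X^0=0$, $0\le c\le1$ and $0<p\le1$. Define $x_0=0$, $y_0=-1$ and*
$$x_{t+1}=b(1-p)x_t-gpy_t+bp,\qquad y_{t+1}=ay_t+x_{t+1}-1.$$
*Then $\|V^t-x_tM\|_F\le C^t\sqrt r\,\|PM-pM\|$, with an absolute constant $C$.*

The linear part of this recursion has the characteristic polynomial $q_{0,p}$. Under Assumption 4.1, estimate (C.2) below shows that the bound is $o(\|M\|_F)$ for each fixed $t$. The results of this subsection are proved in Appendix C.

### 4.2. Numerical examples

The following figures evaluate our formulas at $c=0.225$. We have not run new experiments.

**Well-conditioned matrices.** For the test matrices of [6], $\Delta_0\to0$ as $n\to\infty$ with $r$ and $p$ fixed. The roots are then nonreal, and (4.2) predicts about $\log(10^{-4})/\log\rho$ iterations for their tolerance. Table 1 compares this with the reported counts.

| $p$ | Method | Limiting rate | Predicted iterations | Reported iterations |
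|---|---|---|---|---|
| 0.08 | DRS | 0.959 | 221 | 337, 282, 252, 244 |
| 0.08 | DYS | 0.844 | 54 | 56, 54, 50, 45 |
| 0.05 | DRS | 0.975 | 359 | 541, 455, 429, 411 |
| 0.05 | DYS | 0.858 | 60 | 75, 60, 59, 58 |

*Table 1. Predictions and the counts in [6] for rank 10, in order of increasing $n$.*

No parameter is fitted. The comparison is only indicative, since it ignores finite-size effects and the safeguard of [6] that may reduce $\gamma$. We also note that DRS with the moderate step $\gamma=(1-c)/c\approx3.44$ has the limiting rates $0.844$ and $0.858$ by (3.3). It therefore attains the same local speed for every condition number.

**Ill-conditioned matrices.** Let $M=u_1v_1^\top+\kappa^{-1}u_2v_2^\top$, where $u_1,u_2$ and $v_1,v_2$ are orthonormal pairs with entries $\pm n^{-1/2}$. For $p=0.08$ and large $n$, the three transitions occur at about $\kappa=0.147\sqrt n$, $0.188\sqrt n$ and $0.655\sqrt n$.

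For a finite example, take $n=3000$, $\hat p=0.08$ and $\sigma_r(M)\le10^{-3}\|M\|_F$. By Theorem 3.7, one of any two consecutive iterates has relative error above $10^{-2}$, however small $\lambda$ is.

## 5. Concluding remarks

We have shown that a vanishing ridge term changes DYS through the product $\gamma\lambda$. In random matrix completion it accelerates the method while the model has no duality gap. Beyond this point it first slows the method down and then makes the global minimizer unstable, before the fixed point disappears.

Our convergence statements are local, while the divergence statements are global. All of them concern a constant step size. The bound $\lambda_0$ comes from a compactness argument and is not explicit, and we do not estimate the size of the oscillation in case (iii) of Theorem 4.2. When $r$ is proportional to $np$, the operator $\Pi$ is no longer close to $pI$, and the exact threshold remains open.

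## Appendix A. Proofs of Lemma 3.1 and Theorem 3.4

*Proof of Lemma 3.1.* (i) Let $V^t\to V$. Since $a<1$, (3.1) gives $Y^t\to(1+\gamma)P(V-M)$, and hence
$$S^t\to bV-\gamma P(V-M)=V+cN(V).$$
The graph of $P_r$ is closed, so $V$ is a fixed point. The characterization follows from the Eckart–Young theorem.

(ii) We have $f(V)\ge\mathcal L(V,W)\ge d(W)$. The first inequality is an equality exactly when $W=V+N(V)$, and the second exactly when $V\in P_r(W)$. Both can hold if and only if $\Delta(V)\le1$.

(iii) Let $W=V+N(V)$ and $D=\max\{1,\Delta(V)\}$. From $\langle W,V\rangle=\|V\|_F^2$ and $P(M-V)=\lambda W$ we get
$$\lambda\langle W,M\rangle=\lambda\|V\|_F^2+\lambda^2\|W\|_F^2=2f(V).$$
The nonzero singular values of $W$ are those of $V$ and $N(V)$, so $\|P_rW\|_F\le D\|V\|_F$. Thus, for $\tau>0$,
$$f^*\ge d(\tau W)=\tau\lambda\langle W,M\rangle-\frac{\tau^2}2\big(\lambda\|P_rW\|_F^2+\lambda^2\|W\|_F^2\big)\ge(2\tau-\tau^2D^2)f(V).$$
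Take $\tau=D^{-2}$. A fixed point of rank $r$ has $D\le1/c$. A fixed point of smaller rank has $N(V)=0$ and so minimizes the convex function $f$. $\square$

Excluding unstable fixed points through their stable sets is a standard idea; see [19, 21]. It requires that preimages of null sets be null. The map $X^t\mapsto X^{t+1}$ need not have this property, so we work with the pair $(V^t,Y^t)$.

**Lemma A.1.** *Let Assumption 3.2 hold. For almost every $X^0$, all projections in (3.1) are unique and lie in $\mathcal M$. If $\mathcal E\subset\mathcal M\times\mathbb R^\Omega$ is a null set, then for almost every $X^0$ no pair $(V^t,Y^t)$ with $t\ge1$ belongs to $\mathcal E$.*

*Proof.* Call a map *nonsingular* if it is defined almost everywhere and preimages of null sets are null. This property is preserved by composition, and it holds for a map that is a submersion outside a null set. The update $(V^{t+1},Y^t)\mapsto(V^{t+1},Y^{t+1})$ is a diffeomorphism. It therefore suffices to show that $X^0\mapsto(V^1,Y^0)$ and $(V^t,Y^t)\mapsto(V^{t+1},Y^t)$, $t\ge1$, are nonsingular.

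**Step 1.** The map $X^0\mapsto S^0$ is an affine bijection, and $Y^0=(bPM-PS^0)/g$. By Lemma 2.3, $P_r$ is a submersion onto $\mathcal M$ almost everywhere. The map $S\mapsto(P_rS,PS)$ is a submersion wherever, in addition, $I-\Pi_{P_rS}$ is invertible. The analytic function $V\mapsto\det(I-\Pi_V)$ is nonzero at $V^*$, and hence almost everywhere on $\mathcal M$. This settles the first map.

**Step 2.** For the second map, change variables from $(V,Y)$ to $(V,Z)$, where $Z=bP(M-V)-gY$. The next iterate is $V^+=P_r(bV+Z)$. Let $L$ and $R$ be bases of its column and row spaces. We claim that, for almost every $(V,Z)$,
$$\sigma_r(bV+Z)>\sigma_{r+1}(bV+Z)\quad\text{and}\quad L^\top VR\text{ is invertible}. \tag{A.1}$$

By (a3), $\mathbb R^\Omega$ contains a matrix with distinct singular values. The discriminant of $ZZ^\top$ is therefore a nonzero polynomial in $Z$, and almost every $Z$ has distinct singular values. Fix such a $Z$. For almost every $V\in\mathcal M$, the matrices $\tilde L^\top V$ and $V\tilde R$ have rank $r$ for every choice $\tilde L$ of $r$ left singular vectors and $\tilde R$ of $r$ right singular vectors of $Z$.

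Put $S_\tau=\tau V+Z$. By Rellich's theorem [17, Chapter II, §6], the eigenvalues and orthonormal eigenvectors of $S_\tau S_\tau^\top$ and $S_\tau^\top S_\tau$ can be chosen analytic in $\tau\in\mathbb R$. Hence the properties just stated for $Z$ hold for $S_\tau$ outside a discrete set of $\tau$. Since $V$ has rank $r$, they imply (A.1) at $(\tau V/b,Z)$ for $\tau>0$. By Fubini's theorem, there is $\tau>0$ for which this holds for almost every $(V,Z)$. This proves the claim.

**Step 3.** Put $W=(V^+-Z)/b$. Since $bV+Z-V^+\in T_{V^+}^\perp$, we have $VR=WR$ and $L^\top V=L^\top W$. Under (A.1), it follows that
$$V=VR(L^\top VR)^{-1}L^\top V=WR(L^\top WR)^{-1}L^\top W=:\Lambda(V^+,Z).$$
So $(V,Z)\mapsto(V^+,Z)$ has a smooth left inverse on a set of full measure, and it is nonsingular.

It remains to consider the map $(V^+,Z)\mapsto(V^+,Y)$ given by
$$Y=g^{-1}\big(bP(M-\Lambda(V^+,Z))-Z\big).$$
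If we write $V^+=LR^\top$, then $\det\partial_ZY$ is a rational function of $(L,R,Z)$. At $(V^+,Z)=(V^*,0)$ we have $\partial_Z\Lambda=-P_T/b$, so $\partial_ZY=-g^{-1}(I-PP_T)$ on $\mathbb R^\Omega$. This is invertible because $\|PP_TP\|=\|\Pi\|<1$. The determinant is therefore nonzero almost everywhere, and this map is nonsingular too. $\square$

*Proof of Theorem 3.4.* In this proof, constants may depend on the problem. Let $Y^*=(1+\gamma)P(V^*-M)$. Since $\Pi$ is invertible, we can use the local coordinates
$$v=P_T(V-V^*),\qquad Y-Y^*=Py+\zeta,\qquad y\in T,\quad\zeta\in\mathbb R^\Omega\cap T^\perp.$$
Put $\xi=(v,y)$. By Lemma 2.3, iteration (3.1) takes the form
$$(\xi,\zeta)\mapsto(J\xi,a\zeta)+h(\xi,\zeta),$$
where $h$ is smooth and $Dh(0,0)=0$. If $\xi=0$ and $\zeta$ is small, then $S=V^*+cN(V^*)-g\zeta$ still projects to $V^*$. Thus $h(0,\zeta)=0$, and
$$\|\partial_\xi h\|\le C(|\xi|+|\zeta|),\qquad\|\partial_\zeta h\|\le C|\xi|. \tag{A.2}$$

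If $\rho<1$, the linear part has spectral radius below one, which proves (i).

If $V^t\to V^*$, then $Y^t\to Y^*$, and (A.2) gives $\xi^{t+1}=J\xi^t+o(|\xi^t|)$. Therefore $\limsup|\xi^t|^{1/t}\le\rho$. Since $g\Pi$ is invertible, the same relation gives $|y^t|\le C(|v^t|+|v^{t+1}|)$ for large $t$. Hence
$$\limsup_t\|V^t-V^*\|_F^{1/t}=\limsup_t|\xi^t|^{1/t}\le\rho.$$

Now fix $\omega\in(0,1]$ with $\omega<\rho$. Let $\mathcal E_\omega$ be the set of states whose orbits satisfy $|\xi^t|\le\delta\omega^t$ and $|\zeta^t|\le\delta$ for all $t\ge0$. We show that $\mathcal E_\omega$ is null for small $\delta$.

Write $\xi=\xi_u+\xi_s$, where $\xi_u$ is the spectral component for the eigenvalues of modulus $\rho$. Choose $\omega\le\theta_1<\theta_2<\rho$ and norms such that $|J\xi_u|\ge\theta_2|\xi_u|$ and $|J\xi_s|\le\theta_1|\xi_s|$. For two orbits starting in $\mathcal E_\omega$, put
$$u_t=|\xi_u^t-\tilde\xi_u^t|,\qquad w_t=|\xi_s^t-\tilde\xi_s^t|+\omega^t|\zeta^t-\tilde\zeta^t|.$$
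By (A.2) and the mean value inequality,
$$u_{t+1}\ge\theta_2u_t-C\delta(u_t+w_t),\qquad w_{t+1}\le\theta_1w_t+C\delta(u_t+w_t).$$
Take $4C\delta<\theta_2-\theta_1$. If $u_0>w_0$, induction gives $u_t>w_t$ and $u_t\ge(\theta_2-2C\delta)^tu_0$. This contradicts $u_t=O(\omega^t)$. So $u_0\le w_0$, which means that $\mathcal E_\omega$ lies in a Lipschitz graph over $(\xi_s,\zeta)$ and is null.

If $\rho>1$, every orbit with $V^t\to V^*$ enters $\mathcal E_1$. If $\rho\le1$, every orbit converging to $V^*$ at a rate below $\rho$ enters $\mathcal E_\omega$ for some rational $\omega<\rho$. Lemma A.1 now gives (ii) and (iii). $\square$

## Appendix B. Proofs of Theorems 3.5, 3.6 and 3.7

Put $A=I-K$, which is positive definite, and
$$Q(z)=z(z-a)A-b(z-a)(I-\Pi)+gz\Pi.$$
Since $I-\Pi$ and $\Pi$ are invertible, so are $J$, $J-aI$, $Q(0)$ and $Q(a)$. For $z\ne0,a$, the equation $J(v,y)=z(v,y)$ is equivalent to $y=zv/(z-a)$ and $Q(z)v=0$. So the eigenvalues of $J$ are the zeros of $\det Q$.

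For a unit vector $v$ in the complexification of $T$, put $k_v=\langle Kv,v\rangle$ and $s_v=\langle\Pi v,v\rangle$. Then $\langle Q(z)v,v\rangle=q_{k_v,s_v}(z)$.

**Lemma B.1.** *If $q_{k_v,s_v}(z_0)\le0$ for a unit vector $v$ and a real $z_0$, then $\rho\ge|z_0|$. If $Q(z)v=0$ for a unit vector $v$, then $|z|\le\mathcal R(k_v,s_v)\le\rho$.*

*Proof.* For real $z$, the operator $Q(z)$ is self-adjoint, and it is positive definite for large $|z|$. Its least eigenvalue is nonpositive at $z_0$, so it vanishes at some real $z$ with $|z|\ge|z_0|$.

In the second statement, $z$ is a root of the real polynomial $q_{k_v,s_v}$. If the roots are nonreal, both have modulus $|z|\le\rho$. If they are real, the first statement applies to each of them. $\square$

*Proof of Theorem 3.5.* Lemma B.1 gives (3.4). By the Schur–Cohn test for a real quadratic, for $\theta>0$,
$$\mathcal R(k,s)<\theta\iff q_{k,s}(\theta)>0,\quad q_{k,s}(-\theta)>0,\quad ab(1-s)<\theta^2(1-k). \tag{B.1}$$
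Suppose that $c\Delta<c+bp_-$. Every pair in (3.4) then has $k<c+bs$, that is, $1-k>b(1-s)$. Moreover,
$$q_{k,s}(1)=(1-a)(c-k)+as>gs>0,$$
$$q_{k,s}(-1)>b(1+a)(1-s)-gs\ge\tfrac12(2b-a)\ge0.$$
So $\rho<1$ by (B.1).

Suppose that $c\Delta\ge c+2\sqrt{p_+}$. Write
$$q_{k,s}(z)=z(z-a)\big(\phi_s(z)-k\big),\qquad\phi_s(z)=1-\frac{b(1-s)}z+\frac{gs}{z-a}. \tag{B.2}$$
Take a unit vector $v$ with $k_v=c\Delta$, and put $s=s_v$ and $z_0=1+\sqrt s$. Then
$$\phi_s(z_0)\le1-b(1-\sqrt s)+\sqrt s\le c+2\sqrt s\le k_v.$$
Lemma B.1 gives $\rho\ge z_0>1$. $\square$

For Theorem 3.6 we need a lower bound on the spectral radius of a nonnormal operator of large dimension. We will show that $\phi_p(J)$ is nearly self-adjoint, and then use the following form of a result of Kahan [16].

**Lemma B.2.** *Let $H$ and $B$ be $\ell\times\ell$ matrices, with $H$ Hermitian and $\|B-H\|\le\eta$. Then $B$ has an eigenvalue with real part at least $\lambda_{\max}(H)-(1+2\lceil\log_2\ell\rceil)\eta$.*

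*Proof.* In a Schur basis, $B=D+U$ with $D$ diagonal and $U$ strictly upper triangular. Then $U$ is also the strictly upper triangular part of $B-B^*$, and $\|B-B^*\|\le2\eta$. Repeated halving writes $U$ as a sum of $\lceil\log_2\ell\rceil$ matrices, each made of blocks of $B-B^*$ in disjoint rows and columns. Thus $\|U\|\le2\lceil\log_2\ell\rceil\eta$. Now take the real part of the quadratic form of $H=D+U+(H-B)$ at a top eigenvector of $H$. $\square$

*Proof of Theorem 3.6.* Put $G_1=(1-p)(I-\Pi)^{-1}$ and $G_2=p\Pi^{-1}$. Then $\|I-G_1\|\le\epsilon$ and $\|I-G_2\|\le2\epsilon$. For $(u,w)\in T\times T$, let $x=(w-u)/a$. Solving (3.2) gives
$$b(1-p)J^{-1}(u,w)=\big(G_1(Au+g\Pi x),\ b(1-p)x\big),$$
$$gp\,(J-aI)^{-1}(u,w)=\big(gpx,\ G_2(b(I-\Pi)x-Aw)\big).$$
We have $pI-G_1\Pi=I-G_1$ and $G_2(I-\Pi)-(1-p)I=G_2-I$. Therefore
$$\phi_p(J)(u,w)=(Ku,Kw)+\big((I-G_1)(Au+gx),\ (I-G_2)(Aw-bx)\big).$$
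Since $\|A\|\le2$, $g/a\le1$ and $b/a\le3/2$, this gives $\|\phi_p(J)-K\oplus K\|\le12\epsilon$.

The dimension of $T\times T$ is at most $2n^2$. By Lemma B.2 and the spectral mapping theorem, $J$ has an eigenvalue $z$ with
$$\operatorname{Re}\phi_p(z)\ge c\Delta-C\epsilon\log n.$$
Take a unit vector $v$ with $Q(z)v=0$, and put $k=k_v$ and $s=s_v$. Then $\rho\ge\mathcal R(k,s)$ by Lemma B.1, and $\phi_s(z)=k$ by (B.2).

The numbers $\alpha_1=b(1-s)/z$ and $\alpha_2=gs/(z-a)$ differ by $1-k\in(0,2)$. One of $|z|$ and $|z-a|$ is at least $1/3$, so $|\alpha_1|,|\alpha_2|\le5$. Hence
$$|\phi_p(z)-k|\le|p-s|\Big(\frac{|\alpha_1|}{1-s}+\frac{|\alpha_2|}s\Big)\le15\epsilon.$$
This proves the assertion for $k_0=c\Delta$. For $k_0=-c\Delta$, apply Lemma B.2 to $-\phi_p(J)$. Finally, $\mathcal R(k,s)^2$ is at least the product $ab(1-s)/(1-k)$ of the roots, which gives (3.5). $\square$

*Proof of Theorem 3.7.* Let $B=S^t-V^{t+1}$. Then $\langle B,V^{t+1}\rangle=0$ and
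$$\|B\|_F\le\sqrt n\,\sigma_r(V^{t+1})\le\sqrt n\,(\sigma_r(M)+e).$$
By (3.1), $P^\perp(V^{t+1}-bV^t+B)=0$. Taking the inner product with $M$ gives
$$c(1-\hat p)-2e\le-\langle B,P^\perp M\rangle=\langle B,PM\rangle+\langle B,V^{t+1}-M\rangle\le\|B\|_F(\sqrt{\hat p}+e).\qquad\square$$

## Appendix C. Proofs of Theorem 4.2, Theorem 4.3 and Proposition 4.4

Write $M=L\Sigma R^\top$, $T=T_M$ and $\nu=\sqrt{\mu r/n}$. Let $\Xi_{ij}=p^{-1}\mathbf 1_{\{(i,j)\in\Omega\}}-1$, and define $H$ on $T$ by $HX=P_T(\Xi\circ X)$. Then $\Pi_M=p(I+H)$. We use two known inequalities.

- **Matrix Bernstein inequality** [24]. Consider independent centered $d_1\times d_2$ matrices $X_j$ with $\|X_j\|\le\beta$. Suppose that $\|\sum\mathbb EX_jX_j^\top\|$ and $\|\sum\mathbb EX_j^\top X_j\|$ are at most $\sigma^2$. Then
$$\mathbb P\Big(\Big\|\sum X_j\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(\frac{-t^2/2}{\sigma^2+\beta t/3}\Big).$$

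- **Norm bound** [18, Section 4]. Let an $n\times n$ matrix $X$ have independent centered entries bounded by $\beta$, with variances summing to at most $\sigma^2$ in each row and column. Then, for $0<\delta\le1$,
$$\mathbb P\big(\|X\|\ge2(1+\delta)\sigma+t\big)\le2n\exp\big(-t^2/(C_\delta\beta^2)\big). \tag{C.1}$$

**Lemma C.1.** *Under Assumption 4.1, the following hold with probability tending to one.*

*(i) $\|H\|\le\epsilon:=C\sqrt{\mu r\log n/(np)}$. The same bound holds if any one row or column of $\Xi$ is replaced by zero.*

*(ii) $\|\Xi\|\le C\sqrt{n/p}$, and $\Omega$ contains a perfect matching.*

*(iii) $M$ is the only matrix $V$ of rank at most $r$ with $PV=PM$.*

*Proof.* Put $F_{ij}=P_T(e_ie_j^\top)$. Then $H=\sum\Xi_{ij}F_{ij}\otimes F_{ij}$, with $\|F_{ij}\|_F^2\le2\nu^2$ and $\sum F_{ij}\otimes F_{ij}=I$. Bernstein's inequality applies to this sum and to each partial sum, with $\beta=\sigma^2=2\nu^2/p$. A union bound gives (i). The norm bound in (ii) follows from (C.1). The matching exists because $np-\log n\to\infty$ [10].

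For (iii), we use the bound of [23]: $k$ quadratic polynomials in $j$ variables have at most $\binom{2k+j}{j}$ zero patterns. For large $n$, the matrices of rank at most $2r$ therefore have at most $\binom{2n^2+4nr}{4nr}\le n^{12nr}$ supports. A fixed set of at least $13nr\log n/p$ positions misses $\Omega$ with probability at most $n^{-13nr}$. Hence, with probability tending to one, $D=V-M$ has fewer than $13nr\log n/p$ nonzero entries for every $V$ as in (iii).

Put $\ell=n/(4\mu r)$. By Assumption 4.1, at most $\ell$ columns of $D$ have more than $\ell/(2r)$ nonzero entries. The other columns are spanned by at most $2r$ of them, so they are supported on at most $\ell$ rows. Thus $V=M$ on a block $\mathcal I\times\mathcal J$ that omits at most $\ell$ rows and $\ell$ columns. This block has rank $r$, because $\ell\nu^2=1/4$. We can therefore write $V=\tilde L\Sigma\tilde R^\top$ with $\tilde L_i=L_i$ for $i\in\mathcal I$ and $\tilde R_j=R_j$ for $j\in\mathcal J$.

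Let $\mathcal I'=\{i:\tilde L_i\ne L_i\}$ and $\mathcal J'=\{j:\tilde R_j\ne R_j\}$. For $i\in\mathcal I'$, let $x$ be the unit row vector along $(\tilde L_i-L_i)\Sigma$. Then $\langle x,R_j\rangle=0$ whenever $(i,j)\in\Omega$ and $j\notin\mathcal J'$. Applying $\Pi_M\succeq pI/2$ to $e_ixR^\top\in T$ gives
$$\frac p2\le\nu^2\,\#\{j\in\mathcal J':(i,j)\in\Omega\}.$$
So each row in $\mathcal I'$ has at least $2p\ell$ observed positions in $\mathcal J'$, and likewise for columns. If $V\ne M$, both sets are nonempty, and
$$2p\ell\sqrt{|\mathcal I'||\mathcal J'|}\le|\Omega\cap(\mathcal I'\times\mathcal J')|\le p(\ell+\|\Xi\|)\sqrt{|\mathcal I'||\mathcal J'|}.$$
This forces $\ell\le C\sqrt{n/p}$, contrary to Assumption 4.1. $\square$

*Proof of Theorem 4.2.* Fix a large $n$ and an $\Omega$ for which Lemma C.1 holds. Note that $\epsilon\log n\to0$.

**Step 1.** Global minimizers exist by coercivity. By Lemma 3.1, every global minimizer and every fixed point satisfies $f(V)\le c^{-2}f(M)$. Thus
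$$\|V\|_F\le\|M\|_F/c,\qquad\|P(V-M)\|_F\le\sqrt\lambda\,\|M\|_F/c.$$
By compactness and Lemma C.1(iii), all these matrices tend to $M$ uniformly as $\lambda\to0$. For small $\lambda$ they have rank $r$ and are stationary.

For $\lambda=0$, the matrix $M$ is a critical point of $f|_{\mathcal M}$ with the invertible Hessian $\Pi_M$. By the implicit function theorem, for small $\lambda$ there is exactly one stationary point near $M$, namely
$$V_\lambda=M-\lambda\Pi_M^{-1}M+O(\lambda^2).$$
It is therefore the unique global minimizer and the only possible limit of $\{V^t\}$. Moreover, $N(V_\lambda)\to W_0-M$, so $\Delta(V_\lambda)\to\Delta_0$. Lemma 3.1 gives the statement on the duality gap and also (iv).

The eigenvalues of $\Pi_{V_\lambda}$ tend to those of $\Pi_M$. If $\Delta_0<1/c$, Assumption 3.2 thus holds at $V_\lambda$ for small $\lambda$, with $p_\pm=(1\pm2\epsilon)p$. Also $a,g\to1$ as $\lambda\to0$.

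**Step 2.** For DRS we have $b=1$ and $K=0$. Then $\rho_{\rm DRS}<1$ by Theorem 3.5, and $Q$ is diagonal in an eigenbasis of $\Pi_M$. Its diagonal entries tend to $z^2-2(1-s)z+(1-s)$, whose roots have modulus $\sqrt{1-s}$. So, with $s_0=\lambda_{\min}(\Pi_M)$,
$$\rho_{\rm DRS}\to\sqrt{1-s_0},\qquad|s_0-p|\le\epsilon p.$$

**Step 3.** For $a=g=1$, $0<s\le1/2$ and $z=\pm\sqrt{1-s}$, formula (3.3) gives
$$q_{k,s}(z)=z(1-z)\big(k+(1+b)z\big).$$
This is positive because $(1+b)\sqrt{1-s}>1>|k|$. By (B.1),
$$\mathcal R_\infty(k,s)<\sqrt{1-s}\iff k<c.$$
Let $\Delta_0<1$, and apply (3.4) with $p_\pm$ equal to the extreme eigenvalues of $\Pi_{V_\lambda}$. By continuity of the roots, $\limsup_{\lambda\to0}\rho_{\rm DYS}<\sqrt{1-s_0}$. This proves (i).

**Step 4.** For $\Delta_0<1/c$, inequality (3.5) gives
$$\liminf_{\lambda\to0}\rho_{\rm DYS}^2\ge\frac{b(1-p-2\epsilon p)}{1-c\Delta_0+C\epsilon\log n}.$$
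If $\Delta_0\ge1+\delta$, then $1-c\Delta_0\le b-c\delta$, and the right side exceeds $1-s_0$ for large $n$. If $\Delta_0\le\Delta_c-\delta$, then $\rho_{\rm DYS}<1$ by Theorem 3.5. This proves (ii).

If $\Delta_0\ge\Delta_c+\delta$, then $1-c\Delta_0\le b(1-p)-c\delta$, and the right side exceeds $1$. Theorem 3.4(iii) and Step 1 give (iii).

Finally, the conditions in (B.1) are affine in $k$. So the maximum of $\mathcal R_\infty(\cdot,p)$ over an interval is attained at an endpoint. Estimate (4.1) now follows from (3.4), Theorem 3.6 and the uniform continuity of $\mathcal R$ in $(k,s,a)$ on the compact set where $|k|\le1-c\delta/2$. $\square$

*Proof of Theorem 4.3.* Put $N_0=W_0-M$ and $\sigma=m\sqrt{(1-p)/p}$.

**Step 1.** Since $N_0\in T^\perp$, the rows $(N_0)_i$ and $M_i$ are orthogonal. Since $e_iM_i\in T$, Lemma C.1 gives $\|(PM)_i\|^2\le(1+\epsilon)p\|M_i\|^2$. Therefore
$$\|M_i\|^2=\langle(W_0)_i,(PM)_i\rangle\le\sqrt{(1+\epsilon)p}\,\|(W_0)_i\|\,\|M_i\|,$$
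and so
$$\|(N_0)_i\|^2=\|(W_0)_i\|^2-\|M_i\|^2\ge\Big(\frac1{(1+\epsilon)p}-1\Big)\|M_i\|^2.$$
The same holds for columns. Hence $\|N_0\|\ge(1-o(1))\sigma$.

**Step 2.** Let $Z=(I+H)^{-1}M$, $D=Z-M=-HZ$ and $E=\Xi\circ M$. Since $W_0=Z+\Xi\circ Z$,
$$N_0=P_{T^\perp}E+P_{T^\perp}(\Xi\circ D).$$
We show that $\|\Xi\circ D\|=o(\sigma)$ by a leave-one-out argument in the spirit of [9]. On $T$, define the norm
$$|X|_*=\max\big\{\|XR\|_{2,\infty},\ \|X^\top L\|_{2,\infty},\ \nu\|X\|_F\big\}\le\|X\|_F.$$
Each of the three terms in the formula for $X=P_TX$ has the form $FG^\top$ with $\|F\|_{2,\infty}\|G\|_{2,\infty}\le\nu|X|_*$. Together with Schur's inequality $\|\Xi\circ(FG^\top)\|\le\|\Xi\|\|F\|_{2,\infty}\|G\|_{2,\infty}$, this gives
$$\|X\|_\infty\le3\nu|X|_*,\qquad\|\Xi\circ X\|\le3\nu\|\Xi\|\,|X|_*.$$

Define $\Xi^{(i)}$, $H^{(i)}$ and $Z^{(i)}$ by replacing row $i$ of $\Xi$ by zero, with $Z^{(i)}=0$ if $\|H^{(i)}\|>1/2$. They are independent of that row. On the event of Lemma C.1,
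$$(I+H)(Z-Z^{(i)})=-\sum_j\Xi_{ij}Z^{(i)}_{ij}F_{ij}.$$
Condition on the other rows and apply Bernstein's inequality to this sum of vectors. With probability tending to one, for all $i$,
$$\|Z-Z^{(i)}\|_F\le C\nu\sqrt{n\log n/p}\,\|Z^{(i)}\|_\infty\le C\eta|Z^{(i)}|_*,\qquad\eta:=\mu r\sqrt{\frac{\log n}{np}}.$$
Since $\eta\to0$, it follows that $\|Z-Z^{(i)}\|_F\le C\eta|Z|_*$.

Row $i$ of $(Z^{(i)}-M)R=-(\Xi^{(i)}\circ Z^{(i)})R$ is zero. Hence $\|DR\|_{2,\infty}\le C\eta|Z|_*$. The same argument for columns bounds $\|D^\top L\|_{2,\infty}$, and $\nu\|D\|_F\le\epsilon|Z|_*$. Thus $|D|_*\le C\eta(|M|_*+|D|_*)$. Since $|M|_*\le\sqrt{\mu r}\,m$, we obtain $|D|_*\le C\eta\sqrt{\mu r}\,m$. By Assumption 4.1,
$$\|\Xi\circ D\|\le C\mu r\eta\,m/\sqrt p=o(\sigma).$$

**Step 3.** The variances in each row and column of $E$ sum to at most $\sigma^2$. Its entries are bounded by $\nu m/p=o(\sigma/\sqrt{\log n})$. By (C.1),
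$$\|E\|=p^{-1}\|PM-pM\|\le(2+o(1))\sigma. \tag{C.2}$$
With Step 2, this proves the upper bound.

Suppose now that $\|M\|_F^2/(nm^2)\to1$. Consider the symmetric matrix with zero diagonal blocks and off-diagonal blocks $E/\sigma$ and $E^\top/\sigma$. Its entries on and above the diagonal are independent, centered and uniformly $o(1)$. Its row sums of variances are at most $1$, and their average tends to $1$. Under these conditions, [13, Theorem 1.2] shows that its expected spectral distribution tends to the semicircle law on $[-2,2]$.

Changing one row of $E$ changes the empirical distribution function by at most $1/n$. By the bounded differences inequality, the convergence therefore also holds in probability. Since $P_TE$ has rank at most $2r=o(n)$,
$$\|P_{T^\perp}E\|\ge\sigma_{2r+1}(E)\ge(2-o(1))\sigma.$$
With Step 2, this completes the proof. $\square$

*Proof of Proposition 4.4.* Put $D^t=V^t-x_tM$ and $F^t=Y^t-y_tPM$, so that $D^0=F^0=0$. By (3.1), $F^{t+1}=aF^t+PD^{t+1}$ and
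$$S^t-x_{t+1}M=e_t(PM-pM)+bP^\perp D^t-gF^t,\qquad e_t=b-bx_t-gy_t.$$
The matrix $V^{t+1}$ is at least as close to $S^t$ as $x_{t+1}M$ is. Hence $\|D^{t+1}\|_F^2\le2\langle D^{t+1},S^t-x_{t+1}M\rangle$. Since $D^{t+1}$ has rank at most $2r$ and $|g|\le1$,
$$\|D^{t+1}\|_F\le2\sqrt{2r}\,|e_t|\,\|PM-pM\|+2\|D^t\|_F+2\|F^t\|_F.$$
The scalar recursion gives $|e_t|\le C^{t+1}$, and the claim follows by induction. $\square$

## References

[1] F. J. Aragón Artacho and R. Campoy, *Optimal rates of linear convergence of the averaged alternating modified reflections method for two subspaces*, arXiv:1711.06521.

[2] F. Atenas and M. Solodov, *Splitting methods for nonconvex optimization in the absence of smoothness and weak convexity*, arXiv:2611.35197.

[3] M.-F. Balcan, Y. Liang, D. P. Woodruff, and H. Zhang, *Matrix completion and related problems via strong duality*, arXiv:1704.08683.

[4] H. H. Bauschke, J. Y. Bello Cruz, T. T. A. Nghia, H. M. Phan, and X. Wang, *The rate of linear convergence of the Douglas–Rachford algorithm for subspaces is the cosine of the Friedrichs angle*, J. Approx. Theory, 185 (2014).

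[5] F. Bian and X. Zhang, *A parameterized Douglas–Rachford splitting algorithm for nonconvex optimization*, arXiv:1910.05544.

[6] F. Bian and X. Zhang, *A three-operator splitting algorithm for nonconvex sparsity regularization*, arXiv:2006.08951.

[7] J.-F. Cai, X. Lu, and J. You, *Near-optimal nonconvex matrix completion*, arXiv:2609.17048.

[8] D. Davis and W. Yin, *A three-operator splitting scheme and its optimization applications*, Set-Valued Var. Anal., 25 (2017).

[9] L. Ding and Y. Chen, *Leave-one-out approach for matrix completion: primal and dual analysis*, arXiv:1803.07554.

[10] P. Erdős and A. Rényi, *On random matrices*, Magyar Tud. Akad. Mat. Kutató Int. Közl., 8 (1964).

[11] M. Fält and P. Giselsson, *Generalized alternating projections on manifolds and convex sets*, arXiv:2101.07286.

[12] F. Feppon and P. F. J. Lermusiaux, *A geometric approach to dynamical model order reduction*, SIAM J. Matrix Anal. Appl., 39 (2018).

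[13] F. Götze, A. Naumov, and A. Tikhomirov, *Semicircle law for a class of random matrices with dependent entries*, arXiv:1211.0389.

[14] C. Grussler and P. Giselsson, *Local convergence of proximal splitting methods for rank constrained problems*, arXiv:1710.04248.

[15] P. Jain, R. Meka, and I. S. Dhillon, *Guaranteed rank minimization via singular value projection*, NIPS, 2010.

[16] W. Kahan, *Spectra of nearly Hermitian matrices*, Proc. Amer. Math. Soc., 48 (1975).

[17] T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.

[18] R. Latała, R. van Handel, and P. Youssef, *The dimension-free structure of nonhomogeneous random matrices*, Invent. Math., 214 (2018).

[19] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht, *Gradient descent only converges to minimizers*, COLT, 2016.

[20] G. Li and T. K. Pong, *Douglas–Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems*, Math. Program., 159 (2016).

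[21] Y. Liu and W. Yin, *An envelope for Davis–Yin splitting and strict saddle-point avoidance*, J. Optim. Theory Appl., 181 (2019).

[22] C. Molinari, J. Liang, and J. Fadili, *Convergence rates of forward–Douglas–Rachford splitting method*, J. Optim. Theory Appl., 182 (2019).

[23] L. Rónyai, L. Babai, and M. K. Ganapathy, *On the number of zero-patterns of a sequence of polynomials*, J. Amer. Math. Soc., 14 (2001).

[24] J. A. Tropp, *User-friendly tail bounds for sums of random matrices*, Found. Comput. Math., 12 (2012).

[25] T. Vu, E. Chunikhina, and R. Raich, *On asymptotic linear convergence rate of iterative hard thresholding for matrix completion*, arXiv:2112.14733.
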